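\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\title{A Saddle-Point Proof of Asymptotic Normality\\
for Optimal Continuous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Under heteroskedasticity, the optimally weighted effect of a continuous
  treatment depends on the unknown outcome variance. \citet{yu2026} gives a
  debiased estimator and proves its asymptotic normality by bounding two
  higher-order remainders under each of two sets of conditions. In this paper,
  we derive the theorem from a single identity. The numerator and denominator
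  scores are coefficients of one saddle-point criterion, whose bias is exactly
  a quadratic form in three errors. Cauchy--Schwarz then controls the bias, and
  one argument covers both sets of conditions under a weaker hypothesis. The
  same identity gives the efficient influence function.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a treatment varies continuously, its effect is often reported as a
weighted average of the slopes of the outcome regression. Classical estimators
of such averages differentiate an estimated density \citep{powell1989}.
\citet{hines2023} avoid this step by choosing weights for the outcome directly,
and they find the weights with the smallest conditional efficiency bound. With
a constant outcome variance, the resulting estimand is the partially linear
coefficient of \citet{robinson1988}. In general it involves the inverse of the
conditional variance, which has to be learned from the data.

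\citet{yu2026} constructs a Debiased Machine Learning (DML) estimator for the
general case. The main estimation result of that paper, its Theorem 3, states
that the estimator is regular, asymptotically linear and asymptotically normal,
with a consistently estimable variance. It holds under either of two
conditions, one for bounded and one for unbounded data. The proof given there
is the only one we know. It expands the numerator and the denominator in four
nuisance errors, checks that the first-order terms cancel, and bounds each of
the two remainders under each of the two conditions. The empirical process
terms are also treated once per condition. This work is attributed to terms of
degree higher than two in the nuisance errors, which obstruct the usual
Cauchy--Schwarz argument. General DML theory
\citep[Theorem 3.1]{chernozhukov2018} does not remove it, because orthogonality
and the remainder bounds are among the hypotheses of that theory.

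Two older ideas suggest another route. The first is that an inverse-variance
weighted square is the maximum of a concave quadratic,
\(r^2/\sigma^2=\max_a(2ar-a^2\sigma^2)\). \citet{bennett2023} build their
variational method of moments on this representation. The second is the
envelope principle: estimating an optimizer has no first-order effect on the
optimized value \citep{newey1994}. \citet{williamson2023} base cross-fitted
inference on that principle, taking a quadratic bound on the bias as a
condition to be checked in each problem.

Our contribution is to show that Yu's estimator has this structure, and to
reduce the proof to it. Both scores are coefficients of one criterion, in which
the four nuisance functions merge into three. Completing a square shows that
the bias of the criterion is an exact quadratic form (Lemma~\ref{lem:saddle}).
No higher-order terms are left to bound, and the empirical process term needs
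only dominated convergence. The two original conditions become instances of one
weaker condition (Theorem~\ref{thm:main}). Applied to a perturbed law, the same
identity also replaces the pathwise differentiation behind Theorem 2 of
\citet{yu2026} (Proposition~\ref{prp:eif}). We take the estimator from that
paper but use none of its results.

Section~\ref{sec:setup} recalls the estimand and the estimator.
Section~\ref{sec:est} states the identity and its consequences, and
Section~\ref{sec:conclusion} closes with a summary. The proofs are in
Appendix~\ref{sec:proofs}.

\section{Optimal Balancing Weights for Continuous Treatments}\label{sec:setup}

The data are \(n\) independent copies \(O_i\) of \(O=(Y,D,X)\sim P\), where
\(Y\) is a real outcome, \(D\) a real treatment and \(X\) a covariate vector.
We write \(Pf\) for the mean of \(f(O)\) with \(f\) held fixed, \(P_nf\) for the
sample mean, and \(\|\cdot\|_q\) for the \(L_q(P)\) norm. Arguments of
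functions are usually suppressed.

\subsection{The Statistical Target}

Let \(\mu_0=\E[Y\mid D,X]\), \(\varepsilon=Y-\mu_0\),
\(\sigma_0^2=\E[\varepsilon^2\mid D,X]\) and \(\omega_0=\sigma_0^{-2}\). The
variance may depend on both \(D\) and \(X\), on \(X\) alone, or on neither. We
maintain Assumption 1 of \citet{yu2026}.

\begin{assumption}\label{ass:reg}
  For positive constants \(c_1,c_2,c_3\):
  (a) \(c_1\le\sigma_0^2\le c_2\) almost surely;
  (b) \(\E[\Var(D\mid X)]\ge c_3\);
  (c) \(D,Y\in L_2(P)\).
\end{assumption}

The precision-weighted means of the treatment and the outcome are
\[
  e_0=\frac{\E[\omega_0D\mid X]}{\E[\omega_0\mid X]},\qquad
  \rho_0=\frac{\E[\omega_0Y\mid X]}{\E[\omega_0\mid X]}.
\]
By (a) and the conditional Jensen inequality, for \(1\le q\le\infty\),
\begin{equation}\label{eq:moments}
  D,Y\in L_q(P)\quad\Longrightarrow\quad \mu_0,e_0,\rho_0\in L_q(P).
\end{equation}
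The estimand is
\[
  \tau^*=\frac{\E[\omega_0(D-e_0)Y]}{\kappa},\qquad
  \kappa=\E[\omega_0(D-e_0)^2]\ge c_3/c_2>0.
\]
It equals \(\E[\alpha^*Y]\) for \(\alpha^*=\omega_0(D-e_0)/\kappa\), the
optimal weight of \citet{hines2023}. Indeed, if a square-integrable
\(\alpha(D,X)\) has \(\E[\alpha\mid X]=0\) and \(\E[\alpha D]=1\), then
\(1=(\E[\alpha(D-e_0)])^2\le\kappa\,\E[\alpha^2\sigma_0^2]\), with equality
exactly at \(\alpha^*\).

\subsection{The Debiased Estimator}

A candidate for \(\eta_0=(\omega_0,\mu_0,e_0,\rho_0)\) is a vector
\(\eta=(\omega,\mu,e,\rho)\), where \(\omega,\mu\) are functions of \((D,X)\)
and \(e,\rho\) are functions of \(X\). With
\(\omega_{\mathrm{db}}=2\omega-\omega^2(Y-\mu)^2\), Yu's scores are
\begin{align*}
  A(\eta) & =\omega_{\mathrm{db}}\,(D-e)(\mu-\rho)+\omega\,(D-e)(Y-\mu), \\
  B(\eta) & =\omega_{\mathrm{db}}\,(D-e)^2.
\end{align*}
At \(\eta_0\) we have \(\E[\omega_{\mathrm{db}}\mid D,X]=\omega_0\) and
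\(\E[\omega_0(D-e_0)\mid X]=0\). Hence
\begin{equation}\label{eq:means}
  PA(\eta_0)=\kappa\tau^*,\qquad PB(\eta_0)=\kappa,
\end{equation}
and \(\phi=\{A(\eta_0)-\tau^*B(\eta_0)\}/\kappa\) has mean zero.

Split the sample, independently of the data, into a fixed number of folds
\(\mathcal I_1,\dots,\mathcal I_K\), and fit \(\hat\eta_k\) on the observations
outside \(\mathcal I_k\). As in Yu's algorithm, the fitted variance is trimmed
below at a constant \(c>0\), so that \(0<\hat\omega_k\le1/c\). In a sample mean,
\(\hat\eta\) stands for \(\hat\eta_k\) at the observations of fold \(k\). The
estimator is
\[
  \hat\tau=\frac{P_nA(\hat\eta)}{P_nB(\hat\eta)}.
\]

\section{Semiparametric Estimation via a Saddle Point}\label{sec:est}

\subsection{One Criterion for Both Scores}

Fix a trial slope \(t\in\mathbb R\). Given \(\eta\), form an intercept, a
residual and a weighted residual,
\[
  g=\rho-te,\qquad r=\mu-tD-g,\qquad a=\omega r,
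\]
and define the criterion
\begin{equation}\label{eq:criterion}
  \ell_t(\eta)=2a\,(Y-tD-g)-a^2(Y-\mu)^2.
\end{equation}
Let \(g_0,r_0,a_0\) be the values of \(g,r,a\) at \(\eta_0\), for the same
\(t\). The symbol \(\Delta\) denotes a candidate minus its true value.

\begin{lemma}[Saddle-Point Identity]\label{lem:saddle}
  Let Assumption~\ref{ass:reg} hold.
  \begin{itemize}
    \item[(a)] For every \(\eta\), \(\ell_t=\ell_0-2tA+t^2B\). In particular,
          \(A\) and \(B\) are fixed linear combinations of
          \(\ell_{-1},\ell_0,\ell_1\).
    \item[(b)] If \(\Delta a\), \(\Delta g\) and \(a\Delta\mu\) belong to
          \(L_2(P)\), then
          \begin{equation}\label{eq:identity}
            P[\ell_t(\eta)-\ell_t(\eta_0)]
            =-P\big[\sigma_0^2(\Delta a)^2+2\,\Delta a\,\Delta g
              +(a\Delta\mu)^2\big].
          \end{equation}
  \end{itemize}
\end{lemma}

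Regard \(a\), \(g\) and \(\mu\) as free arguments of \eqref{eq:criterion}. The
right side of \eqref{eq:identity} is nonpositive when \(g=g_0\), and it is zero
when \((a,\mu)=(a_0,\mu_0)\). The truth is therefore a saddle point, which
explains why both scores are Neyman orthogonal. The new errors are related to
the original ones by
\begin{equation}\label{eq:errors}
  \Delta g=\Delta\rho-t\Delta e,\qquad
  \Delta a=r_0\,\Delta\omega+\omega\,(\Delta\mu-\Delta g).
\end{equation}

\subsection{The Efficient Influence Function}\label{sec:eif}

A second-order remainder is a standard route to pathwise differentiability
\citep[Section 3.2]{kennedy2022}, and Lemma~\ref{lem:saddle} supplies one. Let
\(\tau(Q)\) be the estimand computed under a law \(Q\). The next result enters
Theorem~\ref{thm:main} only through the claim of regularity.

\begin{proposition}[Efficient Influence Function]\label{prp:eif}
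  Let Assumption~\ref{ass:reg} hold, and let \(dQ=(1+h)\,dP\) with \(Ph=0\).
  As \(\|h\|_\infty\to0\),
  \[
    \tau(Q)=\tau^*+P[\phi h]+O(\|h\|_\infty^2).
  \]
\end{proposition}

Such perturbations realize every score. Given \(s\in L_2(P)\) with \(Ps=0\),
let \(s_\theta\) be \(s\) truncated at \(\pm|\theta|^{-1/3}\) and then
centered. Since \(s_\theta\to s\) in \(L_2(P)\) and
\(\|\theta s_\theta\|_\infty^2=o(|\theta|)\) as \(\theta\to0\), the submodel
\(dQ_\theta=(1+\theta s_\theta)\,dP\) has score \(s\). If \(\phi\in L_2(P)\),
the proposition gives
\begin{equation}\label{eq:path}
  \tau(Q_\theta)=\tau^*+\theta P[\phi s]+o(|\theta|).
\end{equation}
The scores fill the mean-zero subspace of \(L_2(P)\), so \(\phi\) is the
efficient influence function. As in \citet[Section 25.3]{vaart1998}, we call
\(\hat\tau\) \emph{regular} if \(\sqrt n\{\hat\tau-\tau(Q_{1/\sqrt n})\}\),
under sampling from \(Q_{1/\sqrt n}\), has a limit law that is the same for
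every \(s\).

\subsection{Debiased Machine Learning}

Let \(v=1+|D-e_0|+|\mu_0-\rho_0|\) be Yu's envelope, and set
\[
  F=v^2(1+\varepsilon^2),\qquad
  \delta(\eta)=\|v\Delta\omega\|_2+\|v\Delta\mu\|_2
  +\|\Delta e\|_2+\|\Delta\rho\|_2.
\]
The norm of a vector of functions is the largest norm of its components.
Conditions A and B below are those of \citet[Theorem 3]{yu2026}. Each implies
Condition C, which is all that the proof uses.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
  Let Assumption~\ref{ass:reg} hold, and let one of the following conditions
  hold for all \(k\).
  \begin{itemize}
    \item Condition A:
          (i) \(Y\) and \(D\) are bounded;
          (ii) \(\hat\mu_k,\hat e_k,\hat\rho_k\) are bounded by a fixed
          constant;
          (iii) \(\|\hat\eta_k-\eta_0\|_2=o_P(n^{-1/4})\).
    \item Condition B:
          (i) \(Y,D\in L_q(P)\) for some \(q\ge8\);
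          (ii) \(\|\hat\eta_k-\eta_0\|_\infty=o_P(1)\);
          (iii) \(\delta(\hat\eta_k)=o_P(n^{-1/4})\).
    \item Condition C:
          (i) \(F\in L_2(P)\);
          (ii) for some constant \(M\), \(\|\hat\eta_k-\eta_0\|_\infty\le M\)
          with probability tending to one;
          (iii) \(\delta(\hat\eta_k)=o_P(n^{-1/4})\).
  \end{itemize}
  Then \(V=P\phi^2\) is finite, \(\hat\tau\) is regular, and
  \begin{equation}\label{eq:linear}
    \sqrt n(\hat\tau-\tau^*)=\sqrt n\,P_n\phi+o_P(1)
    \xrightarrow{d}\mathcal N(0,V).
  \end{equation}
  Moreover,
  \(\hat V=P_n[\{A(\hat\eta)-\hat\tau B(\hat\eta)\}^2]/\hat\kappa^2\) converges
  to \(V\) in probability, where \(\hat\kappa\) is either \(P_nB(\hat\eta)\) or
  \(P_n[\hat\omega\,(D-\hat e)^2]\).
\end{theorem}

\begin{remark}
  The two remainders computed by \citet{yu2026} are the coefficients of \(-2t\)
  and \(t^2\) in \eqref{eq:identity}. Their higher-order terms, such as
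  \((\Delta\mu)^2(\Delta e)^2\), appear when \(a\) and \(\Delta a\) are
  multiplied out. The proof below never multiplies them out. Its cross-fitting
  step is the standard one \citep{chernozhukov2018,kennedy2020}, which Yu also
  uses.
\end{remark}

\begin{remark}
  Condition C covers cases that neither original condition does. If \(D\) and
  \(\mu_0\) are bounded, then so is \(v\), and Condition C asks only for
  \(\E[Y^4]<\infty\), bounded fits and unweighted \(L_2\) rates. Condition A
  excludes unbounded noise in this setting, while Condition B requires eight
  moments and uniformly consistent fits.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The estimator of \citet{yu2026} solves the first-order condition in \(t\) of a
criterion whose mean has a saddle point at the true nuisance functions. When the
precision weight is absorbed into the weighted residual \(a\), the bias of that
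criterion is a quadratic form. Evaluating the form at fitted nuisances gives
asymptotic normality, and evaluating it at the nuisances of a nearby law gives
the efficient influence function. Cauchy--Schwarz thus controls the bias under
heteroskedasticity, as it does in the partially linear model.

\appendix
\numberwithin{equation}{section}

\section{Appendix: Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
  (a) Since \(Y-tD-g=r+(Y-\mu)\), we have
  \(\ell_t=\omega_{\mathrm{db}}\,r^2+2\omega r\,(Y-\mu)\). Substitute
  \(r=(\mu-\rho)-t(D-e)\) and read off the coefficients of \(t\) and \(t^2\).

  (b) The functions \(a\), \(Y-tD-g\) and \(a(Y-\mu)=a\varepsilon-a\Delta\mu\)
  are square integrable, so \(\ell_t(\eta)\) is integrable. Use
  \(r_0=\sigma_0^2a_0\) and complete the square in \(a\):
  \begin{align*}
    \E[\ell_t(\eta)\mid D,X]
     & =2a(\sigma_0^2a_0-\Delta g)-a^2\{\sigma_0^2+(\Delta\mu)^2\}          \\
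     & =\sigma_0^2a_0^2-\sigma_0^2(\Delta a)^2-2a\,\Delta g-(a\Delta\mu)^2.
  \end{align*}
  The first term is the value at \(\eta_0\). The definitions of \(e_0\) and
  \(\rho_0\) give \(\E[a_0\mid X]=0\), so
  \(P[a\,\Delta g]=P[\Delta a\,\Delta g]\). Taking expectations proves
  \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:eif}]
  Let \(\gamma=\|h\|_\infty\) be small, let \(\eta\) be the true nuisance
  vector of \(Q\), and fix \(t\in\{-1,0,1\}\). Given \((D,X)\), the law \(Q\)
  reweights \(P\) by \(\lambda=(1+h)/\E[1+h\mid D,X]=1+O(\gamma)\). Thus
  \begin{align*}
    \Delta\mu & =\E[(\lambda-1)\varepsilon\mid D,X], \\
    \Var_Q(Y\mid D,X)-\sigma_0^2
              & =\E[(\lambda-1)\varepsilon^2\mid D,X]-(\Delta\mu)^2.
  \end{align*}
  By Assumption~\ref{ass:reg}(a), \(\Delta\mu\) and \(\Delta\omega\) are
  uniformly \(O(\gamma)\), and so is \(w-\omega_0\), where \(w=(1+h)\omega\).
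  The intercepts satisfy \(\E[w\,(Y-tD-g)\mid X]=0\) and
  \(\E[\omega_0(Y-tD-g_0)\mid X]=0\). Subtracting,
  \[
    \Delta g=\frac{\E[(w-\omega_0)(Y-tD-g_0)\mid X]}{\E[w\mid X]}.
  \]
  Hence \(\Delta g\) is \(O(\gamma)\) in \(L_2(P)\). By \eqref{eq:errors}, so
  are \(\Delta a\) and \(a\Delta\mu\).

  Put \(f=\ell_t(\eta)-\ell_t(\eta_0)\). Lemma~\ref{lem:saddle}(b) gives
  \(Pf=O(\gamma^2)\). The factors \(a\), \(Y-tD-g\) and \(a(Y-\mu)\) of
  \eqref{eq:criterion} differ from their values at \(\eta_0\) by \(\Delta a\),
  \(-\Delta g\) and \(\varepsilon\Delta a-a\Delta\mu\). Each difference is
  \(O(\gamma)\) in \(L_2(P)\), so \(P|f|=O(\gamma)\). Therefore
  \(Qf=Pf+P[hf]=O(\gamma^2)\). By Lemma~\ref{lem:saddle}(a), the same holds
  with \(A\) or \(B\) in place of \(\ell_t\). Applying \eqref{eq:means} under
  both laws,
  \[
    \tau(Q)-\tau^*=\frac{Q[A(\eta)-\tau^*B(\eta)]}{QB(\eta)}
    =\frac{\kappa P[\phi h]+O(\gamma^2)}{\kappa+O(\gamma)}
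    =P[\phi h]+O(\gamma^2).\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Under Condition A, \eqref{eq:moments} and trimming bound \(\eta_0\),
  \(\hat\eta_k\), \(v\) and \(F\) by constants. Under Condition B,
  \eqref{eq:moments} gives \(v,\varepsilon\in L_8(P)\), so \(F\in L_2(P)\).
  Condition C therefore holds in every case.

  \emph{Bias and Continuity.} Fix \(t\in\{-1,0,1\}\), and put
  \(f_\eta=\ell_t(\eta)-\ell_t(\eta_0)\) for nonrandom \(\eta\) with
  \(\|\eta-\eta_0\|_\infty\le M\). The symbol \(\lesssim\) hides constants
  depending only on \(M,c_1,c_2\). We have \(|r_0|\le v\) and \(v\ge1\), and
  \(\omega,\Delta\mu,\Delta g\) are bounded. Hence \(|r|,|a|\lesssim v\) and
  \(|\ell_t(\eta)|\lesssim F\). Together with \eqref{eq:errors}, these bounds
  show that \(\Delta a\), \(\Delta g\) and \(a\Delta\mu\) have \(L_2(P)\) norms
  \(\lesssim\delta(\eta)\). It follows that
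  \begin{equation}\label{eq:two}
    |Pf_\eta|\lesssim\delta(\eta)^2,\qquad
    Pf_\eta^2\to0\ \text{ as }\ \delta(\eta)\to0.
  \end{equation}
  The first claim is Cauchy--Schwarz applied to \eqref{eq:identity}. For the
  second, along any sequence with \(\delta(\eta)\to0\) we have
  \(\eta\to\eta_0\) in \(P\)-measure. As \(\ell_t\) is a polynomial in
  \((Y,D,\eta)\), also \(f_\eta\to0\) in measure. Dominated convergence applies
  because \(f_\eta^2\lesssim F^2\).

  \emph{Cross-Fitting.} Let \(f_k=f_{\hat\eta_k}\). By \eqref{eq:two} and
  Condition C, \(n(Pf_k)^2+Pf_k^2=o_P(1)\). Given the partition and
  \(\hat\eta_k\), the observations of fold \(k\) are independent draws from
  \(P\). The two variables
  \[
    \frac1n\Big(\sum_{i\in\mathcal I_k}f_k(O_i)\Big)^2
    \qquad\text{and}\qquad
    \frac1n\sum_{i\in\mathcal I_k}f_k(O_i)^2
  \]
  thus have conditional means at most \(n(Pf_k)^2+Pf_k^2\), and both are
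  \(o_P(1)\) by the conditional Markov inequality. Summing over the folds, we
  obtain for \(J=\ell_t\)
  \begin{equation}\label{eq:oracle}
    \sqrt n\,P_n[J(\hat\eta)-J(\eta_0)]=o_P(1),\qquad
    P_n[\{J(\hat\eta)-J(\eta_0)\}^2]=o_P(1).
  \end{equation}
  By Lemma~\ref{lem:saddle}(a), \eqref{eq:oracle} also holds for \(J=A\) and
  \(J=B\), and \(|A(\eta_0)|,|B(\eta_0)|\lesssim F\). In particular
  \(V<\infty\), and
  \[
    \sqrt n(\hat\tau-\tau^*)
    =\frac{\sqrt n\,P_n[A(\hat\eta)-\tau^*B(\hat\eta)]}{P_nB(\hat\eta)}
    =\frac{\kappa\sqrt n\,P_n\phi+o_P(1)}{\kappa+o_P(1)}.
  \]
  The central limit theorem now gives \eqref{eq:linear}.

  \emph{Variance Estimation.} Write
  \[
    A(\hat\eta)-\hat\tau B(\hat\eta)-\kappa\phi
    =\{A(\hat\eta)-A(\eta_0)\}-\hat\tau\{B(\hat\eta)-B(\eta_0)\}
    -(\hat\tau-\tau^*)B(\eta_0).
  \]
  Each term on the right is \(o_P(1)\) in \(L_2(P_n)\), by \eqref{eq:oracle}
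  and \eqref{eq:linear}. The numerator of \(\hat V\) therefore tends to
  \(\kappa^2V\) in probability, and we have already shown that
  \(P_nB(\hat\eta)\) tends to \(\kappa\). The second limit in \eqref{eq:oracle}
  used only that \(J\) is a polynomial with \(|J|\lesssim F\). It thus holds
  for \(J=\omega\,(D-e)^2\) as well, which covers the other choice of
  \(\hat\kappa\).

  \emph{Regularity.} Take a submodel from Section~\ref{sec:eif} and put
  \(\theta=n^{-1/2}\). Since \(\|\theta s_\theta\|_\infty\to0\) and
  \(s_\theta\to s\) in \(L_2(P)\), the log likelihood ratio is
  \[
    \sum_{i=1}^n\log\{1+\theta s_\theta(O_i)\}
    =\sqrt n\,P_ns-\tfrac12Ps^2+o_P(1).
  \]
  We apply Le Cam's third lemma \citep[Example 6.7]{vaart1998}: if a statistic
  and the log likelihood ratio have a joint normal limit under \(P\), in which
  the latter has mean equal to minus half its variance, then under the
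  alternatives the limit of the statistic is shifted by their covariance. By
  \eqref{eq:linear} and the bivariate central limit theorem,
  \(\sqrt n(\hat\tau-\tau^*)\) thus tends to \(\mathcal N(P[\phi s],V)\) under
  \(Q_\theta\). By \eqref{eq:path},
  \(\sqrt n\{\tau(Q_\theta)-\tau^*\}\to P[\phi s]\). The difference tends to
  \(\mathcal N(0,V)\) for every \(s\), so \(\hat\tau\) is regular.
\end{proof}

\end{document}
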